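# ON THE LIMITS OF MODIFIED GRADIENT TECHNIQUES FOR THE EUCLIDEAN TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

The modified gradient directions of Camerini, Fratta and Maffioli often speed up the Held–Karp ascent. We construct instances with $n$ cities in the plane on which every run allowed by their theorems needs $2^{2n/3-O(\sqrt n)}$ iterations to close half of the initial gap, and gains at most a constant factor over the unmodified method. With arbitrary step sizes, the gaps met on the way must add up to an equally large multiple of the initial one. The instances have a prescribed special city, $O(\sqrt n)$ coincident cities and an exponentially small relative gap, and ties are broken lexicographically. With full relaxation steps and a known optimal value, $O(n^24^n)$ iterations suffice on every instance.

## 1. Introduction

Consider $n$ cities, a length $c(e)$ for every pair $e$ of cities, and a special city $h$. A *1-tree* $T$ consists of a spanning tree of the other cities and two edges at $h$. Let $\mu(T)$ be its degree vector with 2 subtracted from each component. The Held–Karp bound [5] is

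$$\bar w=\max_\pi w(\pi),\qquad w(\pi)=\min_T\{c(T)+\pi\cdot\mu(T)\}.$$

It is commonly approximated by the scheme

$$\pi^0=0,\qquad \pi^{m+1}=\pi^m+t_ms^m,\qquad t_m\geqslant0. \tag{1}$$

Write $w_m=w(\pi^m)$, and let $\mu^m=\mu(T)$ for a 1-tree $T$ attaining this value. We call $\mu^m$ the gradient and $\Delta_m=\bar w-w_m$ the *gap*, and we put $\Delta=\Delta_0$.

Held and Karp take $s^m=\mu^m$. Camerini, Fratta and Maffioli [2] take $s^0=\mu^0$ and

$$s^m=\mu^m+\gamma_m\frac{\max\{0,-s^{m-1}\cdot\mu^m\}}{\|s^{m-1}\|^2}\,s^{m-1},\qquad 0\leqslant\gamma_m\leqslant2, \tag{2}$$

with positive steps satisfying

$$t_m\|s^m\|^2\leqslant w^*-w_m. \tag{3}$$

For $w^*\leqslant\bar w$ they prove that $s^m$ points towards a maximizer at least as accurately as $\mu^m$. Their experiments on traveling salesman problems show a clear gain, and they propose a further rule for $\gamma_m$ to be tested.

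We ask how much the best choice of $\gamma_m$ and $t_m$ can achieve on this problem. We show that no choice makes the method polynomial, even in the Euclidean plane and even if the parameters are chosen with full knowledge of the instance.

Goffin [4] and Telgen [14] showed that the unmodified relaxation method is not polynomial for general linear inequalities. Here the coefficients are degree vectors, and only the positions of the cities can be chosen. The classical $1/\sqrt m$ lower bound [8] and its version for sharp functions [15] allow modified directions, but use a dimension at least as large as the number of steps. The memory–query bounds of [7] are polynomial in the dimension. The exponential ones of [1, 16] concern adversarial separation oracles, and do not apply when the instance is known. We know of no earlier superpolynomial bound for the Held–Karp ascent with modified directions, or on Euclidean instances.

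The combinatorial pattern of our instances, with two nested strands and a hub, is modelled on Pritchard's Fibonacci extreme points of the subtour polytope [11]. Geometrically scaled gadgets were used against the 2-opt heuristic in [3]. Nearly orthogonal gradients are the usual source of lower bounds [8], and one of our estimates adapts the perceptron argument of [9].

Section 2 states the bounds, and Section 3 describes the instances.

## 2. Bounds for modified gradient directions

Fix an integer $b\geqslant2$, and put $\varepsilon=1/(32b^2)$. Write $s^m=\mu^m+z^m$, with $z^0=0$. A run of (1) is *admissible* if it satisfies (I) at every step or (II) at every step:

**(I)** $z^m=\beta_ms^{m-1}$ with $\beta_m\geqslant0$, and $\|z^m\|\leqslant b\|\mu^m\|$.

**(II)** $z^m$ is a nonnegative combination of at most $b^2$ earlier directions and gradients, and $\|s^m\|\leqslant\|\mu^m\|$.

With $b=2$, condition (I) includes the unmodified method and every rule (2). It also includes the proposed policy (15) of [2] and the average direction rule [13], for which $\|z^m\|\leqslant\|\mu^m\|$.

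The recursion expresses each direction as $\sum_j\lambda_j\mu^j$ with $\lambda_j\geqslant0$. The *mass* of such a combination is $M=\sum_j\lambda_j\|\mu^j\|$.

**Lemma 1.** *In an admissible run, suppose that $\mu^0,\dots,\mu^m$ are nonzero and that $\mu^i\cdot\mu^j\geqslant-\varepsilon\|\mu^i\|\|\mu^j\|$ for all $i,j\leqslant m$. Then*

$$M(s^m)\leqslant4b\|s^m\|. \tag{4}$$

For integers $L\geqslant4$ and $k\geqslant1$, Section 3 defines an instance $I(L,k)$ with $n=3L+k+6$ cities, one of them designated as $h$. The cities are integer points of the plane with $O(n)$-bit coordinates, and $k$ of them coincide. The lengths are the Euclidean distances, either all exact or all rounded to the nearest integer. The bound $\bar w$ equals the optimal tour length, and $7/4\leqslant\Delta\leqslant2$.

A minimum 1-tree is found greedily from the modified lengths $c(aa')+\pi(a)+\pi(a')$. On $I(L,k)$ we assume that equal modified lengths are ordered lexicographically, for an arbitrary fixed numbering of the cities. In Theorems 1 and 2 we also assume

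$$\kappa^2:=k(k-1)\geqslant32b^2(k+6L+6). \tag{5}$$

**Theorem 1.** *In every admissible run on $I(L,k)$, with arbitrary steps $t_j\geqslant0$, the inequality $\Delta_m\leqslant\Delta/2$ implies*

$$\Delta_0+\Delta_1+\dots+\Delta_m\geqslant4^L\Delta. \tag{6}$$

**Theorem 2.** *Let an admissible run on $I(L,k)$ have $\Delta_m\leqslant\Delta/2$, and let $K\geqslant1$.*

(i) *If the run satisfies* (I) *and* (3), *with $w^*\leqslant w_0+K\Delta$, then*
$$m\geqslant\frac{\kappa^24^L}{128b^2K}.$$

(ii) *If $t_j\leqslant K$ for all $j$, then $m\geqslant4^L/(13b^2K)$.*

(iii) *If $\|\bar\pi-\pi^{j+1}\|^2\leqslant\|\bar\pi-\pi^j\|^2-\|\pi^{j+1}-\pi^j\|^2$ for all $j$ and all maximizers $\bar\pi$, then $m\geqslant\kappa^24^L/(768b^2)$.*

*Conversely, the unmodified method with $t_j=\Delta_j/\|\mu^j\|^2$ halves the gap of $I(L,k)$ within $13\kappa^24^L$ iterations.*

**Theorem 3.** *On every instance with $n$ cities, arbitrary real lengths and arbitrary tie-breaking, a run satisfying* (I) *with $t_j=\Delta_j/\|s^j\|^2$ halves the gap within $(b+1)^2n^24^n$ iterations.*

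**Proofs.** See the Appendix.

Since $k+6L+6\leqslant2n$, condition (5) holds as soon as $k\geqslant8b\sqrt n+1$. For large $n$ we may therefore take

$$L\geqslant\tfrac13\,(n-8b\sqrt n-10).$$

For fixed $b$ this gives $4^L=2^{2n/3-O(\sqrt n)}$. The bounds remain exponential for all $b\leqslant\sqrt n/16$.

Theorem 2(i), with $b=2$ and $K=1$, covers every run of (2) and (3) with $w^*\leqslant\bar w$. By the last assertion of that theorem, the best such run improves on the unmodified method by at most an absolute constant factor on these instances. Together with Theorem 3, it shows that the worst-case halving time of (2), with full steps and $w^*=\bar w$, is $2^{\Theta(n)}$.

The three policies tested in [2] are covered as well. Policy (a), which has $t_m=1$, falls under (ii). Policies (b) and (c) fall under (i), which remains exponential when the error in the estimate $w^*$ is a subexponential multiple of $\Delta$.

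Theorem 1 applies to every other step rule. A line search that never lowers the bound needs at least $4^L-1$ iterations. A run that succeeds in polynomially many iterations must first enlarge the gap by an exponential factor.

Part (iii) applies to limited-memory projection methods of the kind studied in [6]. Suppose that $\pi^m$ is projected onto the intersection of the new inequality $c(T)+\pi\cdot\mu^m\geqslant\bar w$ with at most $b^2$ stored valid inequalities. Suppose also that these hold at $\pi^m$ and that their normals are earlier directions or gradients. Complementary slackness gives $z^m\cdot s^m\leqslant0$, so (II) holds. Such a method is thus exponential even with about $n/256$ stored inequalities.

## 3. The Euclidean instances

Put $S=5000k\,8^L$ and $H=(255\cdot2^LS)^2$. The cities of $I(L,k)$ are

$$\begin{aligned}
u_i&=2^iS\,(112,66)&&(0\leqslant i\leqslant L+1),&\qquad x&=2^LS\,(510,0),\\
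v_i&=2^iS\,(174,12)&&(0\leqslant i\leqslant L),& y&=2^LS\,(340,-50),\\
g_i&=2^iS\,(169,0)&&(1\leqslant i\leqslant L),& h&=(0,-H),\\
p_j&=2^LS\,(390,130)&&(1\leqslant j\leqslant k).
\end{aligned}$$

Let $P=\{p_1,\dots,p_k\}$. Arrange the cities other than $h$ into the sequence of groups

$$u_0,\ v_0,\ u_1,\ \{g_1,v_1\},\ u_2,\ \dots,\ \{g_L,v_L\},\ u_{L+1},\ P,\ x,\ y.$$

The *joining edges* of a group are its shortest edges to earlier groups. Table 1 lists them, and its last column concerns all other edges to earlier groups. The joining lengths increase strictly along the sequence.

Table 1

| Group | Unit of length | Joining edges | Squared length | Other squared lengths are at least |
|---|---|---|---|---|
| $v_0$ | $S$ | $v_0u_0$ | 6760 | (none) |
| $u_{i+1}$ | $2^iS$ | $u_{i+1}u_i,\ u_{i+1}v_i$ | 16900 | 18769 |
| $\{g_i,v_i\}$ | $2^iS$ | $g_iv_{i-1},\ v_iu_i$ | 6760 | 7140 |
| $P$ | $2^LS$ | all $p_ju_{L+1}$ | 27560 | 46656 |
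| $x$ | $2^LS$ | all $xp_j$ | 31300 | 81796 |
| $y$ | $2^LS$ | $yv_L,\ yx$ | 31400 | 31741 |

Let $Q$ be the tour

$$h,\ y,\ v_L,\ g_L,\ v_{L-1},\ \dots,\ g_1,\ v_0,\ u_0,\ u_1,\ \dots,\ u_{L+1},\ p_1,\ \dots,\ p_k,\ x,\ h.$$

A *regular* 1-tree is obtained from $Q$ in two stages. First, the path from $u_{L+1}$ through $P$ to $x$ is replaced by the star on the same cities with some $p_j$ as centre. Then any set of exchanges from Table 2 is made, with at most one from the last row. Here $\delta_i=c(hx)-c(hg_i)$.

Table 2

| Edge removed | Edge added | Change in $c(T)$ | Change in $\pi\cdot\mu(T)$ |
|---|---|---|---|
| $u_{i+1}u_i$ $(0\leqslant i\leqslant L)$ | $u_{i+1}v_i$ | 0 | $A_i=\pi(v_i)-\pi(u_i)$ |
| $g_iv_{i-1}$ $(1\leqslant i\leqslant L)$ | $v_iu_i$ | 0 | $B_i=\pi(u_i)+\pi(v_i)-\pi(g_i)-\pi(v_{i-1})$ |
| $yv_L$ | $yx$ | 0 | $C=\pi(x)-\pi(v_L)$ |
| $hx$ | $hg_i$ $(1\leqslant i\leqslant L)$ | $-\delta_i$ | $D_i=\pi(g_i)-\pi(x)$ |

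Write $a^-=\max\{0,-a\}$. The minimum of $c(T)+\pi\cdot\mu(T)$ over regular 1-trees is $c(Q)-\Phi(\pi)$, where

$$\Phi(\pi)=\sum_iA_i^-+\sum_iB_i^-+C^-+\max_i\,(D_i-\delta_i)^-+\sum_{j}\Bigl(\pi(p_j)-\min_l\pi(p_l)\Bigr). \tag{7}$$

Let $U$ be the set of the $3L+3$ cities $u_0,\dots,u_L,\ v_0,\dots,v_L,\ g_1,\dots,g_L,\ x$. Define a vector $d$ by

$$d(u_i)=d(v_i)=-2^{L-i}\quad(0\leqslant i\leqslant L),$$

with all other components zero. Let $\chi_x$ be the unit vector of the city $x$, and put

$$N=\{\pi:\|\pi\|_\infty\leqslant k4^L\}.$$

**Lemma 2.** (a) *We have $7/4\leqslant\delta_i\leqslant2$, and the 1-tree selected at any $\pi\in N$ is regular.*

(b) *We have $\bar w=c(Q)$, $\Delta=\max_i\delta_i$, and $\bar w-w(\pi)\geqslant\Phi(\pi)$ for all $\pi$. The vector $\bar\pi=\Delta(d-\chi_x)$ is a maximizer, and $\|\bar\pi\|^2\leqslant3\Delta^24^L$.*

(c) *The gradient $\mu$ of a regular 1-tree vanishes outside $U\cup P$. Its restrictions $\mu_U$ and $\mu_P$ each have sum zero. If $\mu'$ is another such gradient, then*

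$$d\cdot\mu\in\{0,1\},\qquad\|\mu_U\|^2\leqslant6L+6,\qquad\|\mu_P\|^2=k(k-1),\qquad\mu_P\cdot\mu'_P\geqslant-k. \tag{8}$$

**Lemma 3.** *If $\pi_U$ has sum zero and $\Phi(\pi)\leqslant1$, then $d\cdot\pi\geqslant4^L/2$.*

**Lemma 4.** *Assume* (5), *and let an admissible run have $\Delta_m\leqslant\Delta/2$. Then there is $q\leqslant m$ such that, for every $j<q$, the gradient $\mu^j$ comes from a regular 1-tree and $s^j$ satisfies* (4). *Moreover, the step lengths $\ell_j=t_j\|s^j\|$ satisfy*

$$\ell:=\sum_{j<q}\ell_j\geqslant\frac{\kappa4^L}{8b}. \tag{9}$$

Lemma 3 says that $d\cdot\pi$ must become exponentially large, while (8) says that each gradient contributes at most 1 per unit of weight. A modified direction could advance quickly along $d$ only if the large components of its gradients cancelled. The coincident cities prevent this. They make the gradients close to the vertices of a regular simplex, and Lemma 1 then limits the cancellation to a factor $4b$, however long the run.

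## 4. Conclusions

The step-by-step advantage proved in [2] cannot be strengthened to a polynomial iteration bound for the planar traveling salesman problem, whatever rule is used for $\gamma_m$ and $t_m$ within the conditions of that paper.

The result concerns high accuracy. Our gap is exponentially small relative to the tour length, and a fixed relative accuracy can be reached in polynomial time by other methods [10]. We have not treated arbitrarily large $\beta_m$. We also leave open whether modified directions can be slowed down without coincident cities. For the unmodified method they are unnecessary, as the remark ending the Appendix shows.

## Appendix

**Proof of Lemma 1.** Any two nonnegative combinations $z,z'$ of the gradients satisfy

$$z\cdot z'\geqslant-\varepsilon M(z)M(z').$$

We use induction on $m$, the case $m=0$ being clear. Drop the index $m$ and rescale so that $\|\mu\|=1$.

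In case (I), put $R=4b$ and $\zeta=\|z\|\leqslant b$. By induction $M(z)\leqslant R\zeta$, so

$$M(s)\leqslant1+R\zeta,\qquad\|s\|^2\geqslant1+\zeta^2-2\varepsilon R\zeta.$$

Therefore

$$R^2\|s\|^2-M(s)^2\geqslant R^2-1-2R\zeta-2\varepsilon R^3\zeta\geqslant16b^2-1-8b^2-4b^2>0.$$

In case (II) we prove the stronger bound $M(s)\leqslant2\|s\|$. By induction, $z$ is a sum of at most $b^2$ terms $z_i$ with $M(z_i)\leqslant2\|z_i\|$. Hence

$$\|z\|^2\geqslant\tfrac14\sum_iM(z_i)^2-\varepsilon M(z)^2\geqslant\Bigl(\frac1{4b^2}-\varepsilon\Bigr)M(z)^2=7\varepsilon M(z)^2.$$

On the other hand, $\|s\|\leqslant1$ gives $\|z\|^2\leqslant-2z\cdot\mu\leqslant2\varepsilon M(z)$. Thus $M(z)\leqslant2/7$. It follows that $M(s)\leqslant9/7$ and $\|s\|\geqslant1-M(z)\geqslant5/7$. ∎

**Verification of Table 1.** The joining lengths are computed directly. The other edges are bounded as follows, in the unit of each row.

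- From $u_{i+1}=(224,132)$, the squared distance to $g_i$ is 20449. The remaining earlier cities have abscissa at most 87, and $137^2=18769$.
- The edges $g_iu_i$ and $v_iv_{i-1}$ both have squared length 7605. Earlier cities other than $u_i$ and $v_{i-1}$ have abscissa at most 84.5, and $84.5^2>7140$.
- For $P$ and $x$, the remaining earlier cities have abscissa at most 174 and 224 respectively. This gives $216^2$ and $286^2$.
- From $y$, the squared distances to $g_L$, $P$ and $u_{L+1}$ are 31741, 34900 and 46580. The remaining cities have abscissa at most 112, which gives $228^2$.

The edge $g_iv_i$ has squared length 169, so it is shorter than the joining edges of its group.

**Proof of Lemma 2.** (a) Put $\rho=k4^L$. After division by $S$, the cities other than $h$ are integer points at mutual distances below $600\cdot2^L$. Two different distances among these cities therefore differ by at least

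$$\frac{S}{1200\cdot2^L}=\frac{25}6\rho>4\rho+1.$$

For $\pi\in N$, the multipliers thus preserve every strict comparison between these distances, with or without rounding.

Order the edges by modified length and then lexicographically. Two tied edges with a common end are ordered by the numbers of their other ends. Let $p$ be the lowest-numbered city of $P$ among those with the least multiplier. For every $p'\in P\setminus\{p\}$ and every third city $a$, the edge $ap$ then precedes $ap'$.

Form a spanning tree of the cities other than $h$ from the star on $P$ centred at $p$, the edges $g_iv_i$, and the first joining edge of each group in this order. For the groups $P$ and $x$, that edge ends at $p$. We check that every other edge comes last in the cycle it closes.

An edge $p'p''$ inside $P$ comes after both $p'p$ and $p''p$. Any other edge $e$ goes from a group $G$ to an earlier group, and its cycle stays within $G$ and the earlier groups. The selected joining edge of $G$ precedes $e$, and all other edges of the cycle are strictly shorter than $e$. Hence this is the tree selected by the greedy algorithm.

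It remains to consider the edges at $h$. The squared abscissa of $x$ is $4H$, and that of $g_i$ is at most $4H/9$. Therefore

$$H+2-2/H\leqslant c(hx)\leqslant H+2,\qquad H\leqslant c(hg_i)\leqslant H+2/9.$$

This gives $7/4\leqslant\delta_i\leqslant2$, with $\delta_i=2$ after rounding. Also $c(hy)\leqslant H-50\cdot2^LS+2$. Every remaining city has ordinate at least $12S$, and so is at distance at least $H+12S$ from $h$. Since $12S-2>2\rho$, the selected edges at $h$ are $hy$ and one of $hx,hg_1,\dots,hg_L$. The selected 1-tree is thus regular.

(b) We have $w\leqslant c(Q)-\Phi$ everywhere, with equality on $N$ by (a). The vector $\bar\pi$ lies in $N$ and vanishes on $P$. At $\bar\pi$ we have $A_i=B_i=C=0$ and $D_i=\Delta$, where for the moment $\Delta$ denotes $\max_i\delta_i$. Hence $\Phi(\bar\pi)=0$ and $\bar w=c(Q)$. The initial gap is then $\Phi(0)=\max_i\delta_i$, as claimed. Finally,

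$$\|\bar\pi\|^2=\Delta^2(8\cdot4^L+1)/3\leqslant3\Delta^24^L.$$

(c) The vector $\mu_P$ has one component $k-1$, and its other components are $-1$. This gives the assertions about $P$.

The vector $\mu_U$ is the sum of the coefficient vectors of the chosen forms in Table 2, each of which has sum zero. Its components have absolute value at most 2 at the cities $v_i$ and at most 1 elsewhere, so $\|\mu_U\|^2\leqslant6L+6$. At $\pi=d$ we have $A_i=B_i=D_i=0$ and $C=1$, so $d\cdot\mu\in\{0,1\}$. ∎

**Proof of Lemma 3.** Put

$$f_0=\max_i\,(D_i-\delta_i)^-,\qquad f_i=B_i^-+A_{i-1}^-\ \ (1\leqslant i\leqslant L),\qquad f_{L+1}=C^-+A_L^-.$$

By (7) these numbers have sum at most 1. In particular $D_i\geqslant7/4-f_0>0$.

Let $\eta_i=2\pi(x)-\pi(u_i)-\pi(v_i)$ for $0\leqslant i\leqslant L$. Then

$$\eta_L=2C+A_L\geqslant-2f_{L+1},$$

and for $1\leqslant i\leqslant L$,

$$\eta_{i-1}=2(\eta_i+B_i+D_i)+A_{i-1}\geqslant2\eta_i+\tfrac72-2f_0-2f_i.$$

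Put $Y_i=\eta_i+\frac72-2(f_0+\dots+f_i)$. These inequalities give $Y_L\geqslant3/2$ and $\eta_{i-1}-\eta_i\geqslant Y_i$. Hence

$$Y_{i-1}=Y_i+(\eta_{i-1}-\eta_i)+2f_i\geqslant2Y_i.$$

It follows that $\eta_0\geqslant\dots\geqslant\eta_L$ and that $\eta_i\geqslant\frac32\,2^{L-i}-\frac72$. Since $L\geqslant4$,

$$Z:=\sum_{i=0}^L2^{L-i}\eta_i\geqslant2\cdot4^L-7\cdot2^L\geqslant\tfrac32\,4^L.$$

Because $\pi_U$ has sum zero,

$$3(L+1)\pi(x)=\sum_i\eta_i-\sum_iD_i\leqslant\sum_i\eta_i.$$

Chebyshev's sum inequality for the decreasing sequences $2^{L-i}$ and $\eta_i$ now gives $\pi(x)\sum_i2^{L-i}\leqslant Z/3$. Consequently

$$d\cdot\pi=Z-2\pi(x)\sum_i2^{L-i}\geqslant Z/3\geqslant4^L/2.\qquad∎$$

**Proof of Lemma 4.** Let $q$ be the first index at which $\pi^q\notin N$ or $\Delta_q\leqslant\Delta/2$. Then $1\leqslant q\leqslant m$, and the gradients with index below $q$ come from regular 1-trees. By (5) and (8), such gradients satisfy

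$$\kappa^2\leqslant\|\mu\|^2\leqslant(1+\varepsilon)\kappa^2,\qquad\|\mu_U\|^2\leqslant\varepsilon\kappa^2,\qquad\mu\cdot\mu'\geqslant-\varepsilon\kappa^2. \tag{10}$$

Lemma 1 therefore applies to $s^0,\dots,s^{q-1}$.

Write $\pi^q=\sum_{j<q}\lambda_j\mu^j$. Its mass is $\Lambda=\sum_{j<q}t_jM(s^j)\leqslant4b\ell$.

If $\pi^q\notin N$, then $\Lambda\geqslant\|\pi^q\|>k4^L$. Otherwise $\Phi(\pi^q)\leqslant\Delta/2\leqslant1$, and $\pi^q_U$ has sum zero. Lemma 3 and (8) then give

$$4^L/2\leqslant d\cdot\pi^q\leqslant\sum_j\lambda_j\leqslant\Lambda/\kappa.$$

In both cases $\Lambda\geqslant\kappa4^L/2$, which proves (9). ∎

**Proof of Theorem 1.** Take $q$ from Lemma 4. For $j<q$, inequalities (10) and (4) give

$$\|s^j_U\|\leqslant\sqrt\varepsilon\,M(s^j)\leqslant\|s^j\|/\sqrt2.$$

Hence $\|s^j\|\leqslant\sqrt2\,\|s^j_P\|$.

For $j\leqslant q$ the vector $\pi^j_P$ has sum zero, so subtracting its least component from all its components cannot decrease its Euclidean norm. The last term of (7) is the sum of the components of the resulting nonnegative vector. Thus $\|\pi^j_P\|\leqslant\Phi(\pi^j)\leqslant\Delta_j$.

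These two estimates give $\ell_j\leqslant\sqrt2\,(\Delta_j+\Delta_{j+1})$ for $j<q$. By (9),

$$\sum_{j\leqslant q}\Delta_j\geqslant\frac{\kappa4^L}{16\sqrt2\,b}.$$

Condition (5) implies $\kappa\geqslant k-1\geqslant32b^2\geqslant64b$. The right side therefore exceeds $2\cdot4^L\geqslant4^L\Delta$. ∎

**Proof of Theorem 2.** Take $q$ and $\ell$ from Lemma 4. By the Cauchy–Schwarz inequality,

$$\ell^2\leqslant q\sum_{j<q}\ell_j^2. \tag{11}$$

(i) Every 1-tree has length at least $w_0$, so $\pi^j\cdot\mu^j\leqslant w_j-w_0$. With $s^{-1}=0$, condition (3) gives

$$\pi^{j+1}\cdot s^j=\pi^j\cdot\mu^j+t_j\|s^j\|^2+\beta_j\,\pi^j\cdot s^{j-1}\leqslant K\Delta+\beta_j\,\pi^j\cdot s^{j-1}.$$

For $j<q$ we have $M(s^j)\geqslant\kappa+\beta_jM(s^{j-1})$. Induction and (4) yield

$$\pi^{j+1}\cdot s^j\leqslant\frac{K\Delta}\kappa M(s^j)\leqslant\frac{4bK\Delta}\kappa\|s^j\|.$$

Therefore

$$\|\pi^{j+1}\|^2-\|\pi^j\|^2=2t_j\,\pi^{j+1}\cdot s^j-\ell_j^2\leqslant\frac{8bK\Delta}\kappa\,\ell_j-\ell_j^2. \tag{12}$$

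Summing from $\pi^0=0$ gives $\sum_{j<q}\ell_j^2\leqslant8bK\Delta\ell/\kappa$. By (11), $q\geqslant\kappa\ell/(8bK\Delta)$. Now use (9) and $\Delta\leqslant2$.

(ii) By (10), $\ell_j\leqslant K(b+1)\sqrt{1+\varepsilon}\,\kappa$ for $j<q$. The claim follows from (9), since $8(b+1)\sqrt{1+\varepsilon}\leqslant13b$.

(iii) Summing the hypothesis gives $\sum_{j<q}\ell_j^2\leqslant\|\bar\pi\|^2\leqslant12\cdot4^L$. Now use (11) and (9).

For the last assertion, the inequality $(\bar\pi-\pi^j)\cdot\mu^j\geqslant\Delta_j$ shows that each step decreases $\|\bar\pi-\pi^j\|^2$ by at least $\Delta_j^2/\|\mu^j\|^2$. In particular $\|\pi^j\|\leqslant2\|\bar\pi\|\leqslant7\cdot2^L$, so the run stays in $N$ and (10) applies.

While $\Delta_j>\Delta/2$, each decrease exceeds $\Delta^2/(4(1+\varepsilon)\kappa^2)$. By Lemma 2(b), there are at most $12(1+\varepsilon)\kappa^24^L\leqslant13\kappa^24^L$ such steps. ∎

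**Proof of Theorem 3.** We first show that, at a non-optimal $\pi$, the shortest vector $\mu^\circ$ of the superdifferential $\partial w(\pi)$ has norm at least $2^{1-n}$.

The 1-trees are the bases of a matroid, and $\partial w(\pi)$ is the image of a face of its base polytope under the affine map that gives $\mu(T)$. The vector $\mu^\circ$ lies in the relative interior of a face of $\partial w(\pi)$, and so is the shortest vector in the affine hull of that face. That face is again the image of a face of the base polytope.

Adjacent vertices of a base polytope differ by one exchange [12, Ch. 40]. The affine hull therefore has the form

$$\mu(T)+\operatorname{span}(a_1,\dots,a_r),$$

where the $a_i$ are linearly independent and each is the change in degrees caused by exchanging one edge for another. In particular the $a_i$ are integer vectors of norm at most 2.

Since $\mu^\circ\neq0$, the vector $\mu(T)$ lies outside their span, and $r\leqslant n-1$. Let $\Gamma$ denote the Gram determinant. Integrality and Hadamard's inequality give

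$$\|\mu^\circ\|^2=\frac{\Gamma(a_1,\dots,a_r,\mu(T))}{\Gamma(a_1,\dots,a_r)}\geqslant4^{-r}\geqslant4^{1-n}.$$

Now let $0<\sigma<2^{1-n}$. As $w$ is bounded above, $w(\pi)-\sigma\|\pi\|$ attains its maximum at some $\pi'$. There $w$ has a supergradient of norm at most $\sigma$, so $\pi'$ maximizes $w$. Comparison with $\pi=0$ gives $\|\pi'\|\leqslant\Delta/\sigma$. Letting $\sigma\to2^{1-n}$, we obtain a maximizer $\bar\pi$ with

$$\|\bar\pi\|\leqslant2^{n-1}\Delta.$$

By [2, Lemmas 1 and 2], the conditions $\beta_j\geqslant0$ and $0<t_j\leqslant\Delta_j/\|s^j\|^2$ imply $(\bar\pi-\pi^j)\cdot s^j\geqslant\Delta_j$. Each step therefore decreases $\|\bar\pi-\pi^j\|^2$ by at least $\Delta_j^2/\|s^j\|^2$.

The components of $\mu^j$ are integers, are at least $-1$, and have sum zero. Hence $\|\mu^j\|\leqslant n$ and $\|s^j\|\leqslant(b+1)n$. While $\Delta_j>\Delta/2$, each decrease exceeds $\Delta^2/(4(b+1)^2n^2)$. There are at most $(b+1)^2n^24^n$ such steps. ∎

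**Remark.** For $k=1$ the cities are distinct, and the proofs of Lemmas 2 and 3 hold for every tie-breaking rule. Consider the unmodified method with (3) and $w^*\leqslant w_0+K\Delta$, and define $q$ as in Lemma 4.

Regular gradients now satisfy $\|\mu\|_\infty\leqslant2$, so both cases in that proof give $\sum_{j<q}t_j\geqslant4^L/2$. For $j<q$ we also have $\|\mu^j\|^2\geqslant2$ and $\pi^{j+1}\cdot\mu^j\leqslant K\Delta$. The identity in (12) then yields $\sum_{j<q}t_j^2\leqslant K\Delta\sum_{j<q}t_j$. By the Cauchy–Schwarz inequality, halving the gap takes at least $4^{L-1}/K$ iterations, on $3L+7$ distinct points.
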